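# CERTIFIED ADVERSARIAL ROBUSTNESS FROM SPARSE SPIKING AND MEMBRANE LEAK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rate-encoded spiking neural network (SNN) is a smoothed classifier, so its class probabilities certify its robustness. With $d$ pixels, latency $T$ and fixed confidence, no such certificate can exceed an $l_\infty$ radius of order $1/\sqrt{Td}$. It has been conjectured that sparse spiking and membrane leak are further sources of robustness. We prove a quantitative form of this conjecture for intensities bounded away from 0 and 1. Let the first layer be convolutional, with receptive fields of $q$ pixels and membrane time constant $\tau$. Suppose that, with probability 0.9 on the clean image, the network returns a given label while this layer emits fewer than $B$ spikes. Then the smoothed prediction survives every $l_\infty$ perturbation of size $\tilde\Omega(1/\sqrt{Bq\tau})$. Latency and width enter only through a logarithm, while the weights, deeper layers and feedback connections are arbitrary. The radius is optimal up to that logarithm, and up to a constant in two natural regimes. We also show that sparsity compounds with depth, and that every separated dataset has a classifier for which the certificate reaches the best possible radius up to polylogarithmic factors.

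## 1 INTRODUCTION

Spiking neural networks communicate through binary events, and their energy efficiency depends on most neurons being silent most of the time. Rate encoding presents an image $\mathbf x\in[0,1]^d$ to such a network as independent spikes $z_i[t]\sim Ber(x_i)$ for $t=1,\dots,T$.

Sharmin et al. (2020) found experimentally that rate-encoded SNNs resist attacks better than conventional networks, especially at low latency and with a strong leak. They suggested that sparse activity is responsible. Kundu et al. (2021) then observed that constant-encoded SNNs can be equally sparse without being robust. Mukhoty et al. (2024) explained the role of the encoder by identifying it with randomized smoothing. They certified an $l_1$ radius of $(p_a-p_b)/(2T3^{T-1})$, where $p_a,p_b$ are the top two class probabilities, and left open the dependence on latency and the treatment of other norms.

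A smoothing certificate treats the network as a black box, so it cannot tell whether the spiking neurons themselves contribute anything. We show that they do. The difficulty is that silence carries information. Millions of silent neurons may be testing overlapping sets of the same input spikes, with thresholds adapted through feedback. We prove that the sensitivity of all these tests can nevertheless be charged to the few that fire.

**Contributions:** Theorem 1 gives an $l_\infty$ certificate in which a spike count replaces the input dimension, for any neuron model. Our main result, Theorem 5, shows that for leaky neurons the membrane time constant also replaces the latency. Both certificates are computed from ordinary forward passes on the clean image. Theorem 6 shows that the gains from several sparse layers multiply.

We then examine the strength of these results. Theorem 7 gives networks that match the certified radius. Theorem 8 shows that the required sparsity need not cost accuracy, even on an arbitrary dataset.

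## 2 BACKGROUND AND RELATED WORK

**Spiking Neural Network:** A first-layer leaky integrate-and-fire (LIF) neuron has potential

$$u_j[t]=\beta u_j[t-1]+\sum_i W_{ji}z_i[t]+c_j[t],$$

and fires when $u_j[t]>u_{th}$. Here $\beta\in(0,1]$, and $c_j[t]$ collects the bias, the subtractive reset, and any lateral or feedback current. After unrolling, the firing condition reads

$$\sum_{t'=t_0}^{t}\beta^{t-t'}\sum_i W_{ji}z_i[t']>\theta, \tag{1}$$

where $t_0$ and $\theta$ are determined by $j$, $t$ and the earlier first-layer spikes. We have $t_0=1$ unless the potential is reset to zero. The smooth classifier is $g_T(\mathbf x)_y=\mathbb P_{\mathbf x}(\text{the network outputs }y)$.

**Randomized Smoothing:** Following Cohen et al. (2019), smoothing certificates are usually computed from class probabilities. Away from saturated pixels, the Fisher information of the $Td$ input spikes gives an $l_\infty$ radius of order $1/\sqrt{Td}$ at fixed confidence. A neuron that takes the majority of all input spikes shows that class probabilities cannot certify more. This is an instance of the dimension barrier of Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020). Approaches to that barrier use gradients (Mohapatra et al., 2020) or learned input masks (Lyu et al., 2024).

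**Certifiable Defense:** Liang et al. (2022) certify SNNs by propagating bounds through the weights. Muthukumar & Sulam (2022) use inactive units to improve weight-dependent Lipschitz bounds for conventional networks. Wu et al. (2024) and Liu et al. (2026) design other stochastic encoders, and Araya et al. (2025) study the noise stability of SNNs with random weights. Our bounds hold for all weights.

**Sensitivity of Sparse Computation:** O'Donnell & Servedio (2007) bound the sum of the linear Fourier coefficients of a decision tree by the square root of the number of bits it reads. Lemma 2 is an analogue that charges only for positive answers. Barnes et al. (2020) bound Fisher information by communication when the parties hold independent samples. The sparse vector technique (Dwork & Roth, 2014) also pays only for positive answers, but it adds noise to the threshold and to each query. Our neurons are deterministic and share their input noise.

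The closest circuit result is the switching lemma of Kumar (2023) for circuits with few active gates. The random restriction route costs a factor equal to the number of bits a gate reads, here $qT$, where we obtain $\sqrt{q\tau}$.

## 3 ADVERSARIAL ROBUSTNESS USING SPARSE SPIKING

### 3.1 CERTIFICATION VIA SPIKE COUNTS

Throughout, clean and perturbed images lie in $\Omega=[\alpha,1-\alpha]^d$, where $0<\alpha\le 1/2$. This can be enforced by applying the contraction $x\mapsto\alpha+(1-2\alpha)x$ before encoding.

Partition the pixels into *patches* of at most $q$ pixels. Let $\|\boldsymbol\delta\|_\Pi$ be the largest $l_2$-norm of $\boldsymbol\delta$ on a patch, so that

$$\|\boldsymbol\delta\|_\Pi\le\min\{\sqrt q\,\|\boldsymbol\delta\|_\infty,\ \|\boldsymbol\delta\|_2\}.$$

**Definition 1.** *Consider $s$ neurons, each assigned at most $k$ patches. Order their $sT$ firing decisions by time, and then by neuron. They form a $k$-local cut if:*

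1. *each decision is determined by the input spikes on that neuron's patches and by the earlier decisions;*
2. *the output label is determined by the $sT$ decisions.*

*The cut is an LIF cut with leak $\beta$ if every decision has the form (1), with $t_0$ and $\theta$ determined by the earlier decisions.*

A convolutional layer that no connection bypasses is a 4-local cut, with patches the size of its receptive field. A first layer of fan-in $k$ and arbitrary wiring is a $k$-local cut with $q=1$. Any number of neurons may read the same pixel.

For a label $a$ and an integer $B\ge1$, define

$$p=\mathbb P_{\mathbf x}(\text{the output is }a\text{ and the cut emits fewer than }B\text{ spikes}). \tag{2}$$

Nothing is assumed about the activity on perturbed images.

**Theorem 1.** *Suppose that the network has a $k$-local cut and $p>1/2$. Let $L_0=2+\ln(1+s/B)$. Then*

$$\forall\boldsymbol\delta:\ \|\boldsymbol\delta\|_\Pi<\frac{\alpha\,\arcsin(2p-1)}{k\sqrt{8BTL_0}}\qquad\arg\max_y g_T(\mathbf x+\boldsymbol\delta)_y=a .$$

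The proof uses one more definition and two lemmas, which are proved in the appendix.

**Definition 2.** *Let $Z_1,\dots,Z_n$ be independent random variables, called blocks. A protocol of width $w$ asks finitely many yes/no questions. Each question concerns at most $w$ blocks that have not yet been announced, called its support. A "yes" announces the values of these blocks, and a "no" announces nothing. The next question, or the decision to stop, is determined by the answers and values obtained so far. We write $S$ for the complete record of answers and values, and $R$ for the set of announced blocks.*

**Lemma 2.** *Let $\phi_b=\phi_b(Z_b)$ be square-integrable with mean zero. For every bounded function $f$ of the record,*

$$\Big(\mathbb E\Big[f\sum_{b=1}^n\phi_b\Big]\Big)^2\le(w+1)\operatorname{Var}(f)\;\mathbb E\sum_{b\in R}\big(\phi_b^2+\mathbb E\phi_b^2\big).$$

The number of questions answered "no" does not appear in this bound.

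**Lemma 3.** *Take at most $n$ disjoint blocks of input spikes, each contained in one patch and spanning at most $A$ steps. Let an event $F$ be determined by a protocol of width $w$ on these blocks, with $\mathbb E_{\mathbf x}|R|\le K$ throughout $\Omega$. For every $\eta\ge0$, the function $\arcsin(2\mathbb P_{\mathbf x}(F)-1)$ is Lipschitz on $\Omega$ under $\|\cdot\|_\Pi$, with constant*

$$\alpha^{-1}\sqrt{(w+1)A\big((4\eta+1)K+6ne^{-\eta}\big)} .$$

*Proof of Theorem 1.* Let $F$ be the event in (2). For each patch assigned to a neuron, let all spikes on that patch form one block. Ask the firing decisions in order, substituting any values already announced, and stop at the $B$-th spike. The record determines $F$.

Apply Lemma 3 with $w=k$, $A=T$, $n=ks$, $K=kB$ and $\eta=\ln(1+s/B)$. The Lipschitz constant is at most $k\sqrt{8BTL_0}/\alpha$. Within the stated radius the arcsine stays positive, so $g_T(\mathbf x+\boldsymbol\delta)_a\ge\mathbb P_{\mathbf x+\boldsymbol\delta}(F)>1/2$. $\square$

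### 3.2 LEAKY NEURONS AND THE EFFECT OF LATENCY

Now consider a $k$-local LIF cut with $\beta<1$, and let $B\le sT$. Put

$$\tau=\frac1{1-\beta},\qquad L=2+\ln\frac{kq\tau sT}{B}.$$

Old inputs have exponentially small coefficients in (1). They still decide the outcome when the potential is close to threshold, and feedback can steer a neuron into such near ties. The next lemma shows that they cannot matter often unless the cut emits many spikes.

**Lemma 4.** *The event in (2) is determined by a protocol of width $2k$ with $\mathbb E_{\mathbf x}|R|\le4kB$ throughout $\Omega$. The protocol uses at most $ksT$ blocks, each contained in one patch and spanning at most $6\tau L/\alpha$ steps.*

The proof is in the appendix.

**Theorem 5.** *Suppose that the network has a $k$-local LIF cut with $\beta<1$, that $B\le sT$, and that $p>1/2$. Then*

$$\forall\boldsymbol\delta:\ \|\boldsymbol\delta\|_\Pi<\frac{\alpha^{3/2}\arcsin(2p-1)}{17\,kL\sqrt{B\tau}}\qquad\arg\max_y g_T(\mathbf x+\boldsymbol\delta)_y=a .$$

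*Proof.* Apply Lemma 3 to the protocol of Lemma 4 with $\eta=\ln(sT/B)\le L-2$. The squared Lipschitz constant is at most

$$\alpha^{-2}\cdot3k\cdot\frac{6\tau L}{\alpha}\cdot kB(16\eta+10)\le\frac{288\,k^2B\tau L^2}{\alpha^3}.$$

Conclude as for Theorem 1. $\square$

**Corollary 1.** *Fix $\alpha$ and $p>1/2$. A convolutional first layer of leaky neurons certifies an $l_\infty$ radius $\Omega\big(1/(L\sqrt{Bq\tau})\big)$, whatever the rest of the network computes.*

The random encoder is essential. Under constant encoding, a silent neuron can sit arbitrarily close to its threshold, so a spike count certifies nothing. This is consistent with the observation of Kundu et al. (2021). The restriction to $\Omega$ is also needed: at $\mathbf x=0$ a layer that copies its input is silent, yet a perturbation of $1/(Td)$ per pixel makes it fire with probability above $1/2$.

### 3.3 PREDICTION AND CERTIFIED ROBUSTNESS

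Prediction is unchanged. Certification follows the two-stage procedure of Cohen et al. (2019), except that a run counts as a success only if it stays within the spike budget.

**Algorithm 1** certify $g_T$ around $\mathbf x$ with error rate $\xi$

1. Use a preliminary batch of runs to choose a label $a$ and a budget $B\le sT$.
2. In $m$ fresh runs, count those that output $a$ with fewer than $B$ spikes in the cut.
3. Compute a binomial lower confidence bound $\underline p$ at level $1-\xi$.
4. If $\underline p\le1/2$, abstain. Otherwise return $a$ and the larger applicable radius from Theorems 1 and 5, evaluated at $\underline p$.

Both radii increase with $p$, so an invalid certificate is returned with probability at most $\xi$.

## 4 SPARSITY IN DEEP CONVOLUTIONAL NETWORKS

A network may be locally sparse in every layer although no layer with small receptive fields has a small total spike count. The gains from the layers then multiply.

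Let $\Pi_1,\dots,\Pi_{D+1}$ be nested square grids on the image. A tile of $\Pi_1$ has $q$ pixels, counting colour channels. A tile of $\Pi_{l+1}$ consists of $\lambda\ge4$ tiles of $\Pi_l$, and $\Pi_{D+1}$ has a single tile. Thus $d=q\lambda^D$.

Consider $D$ layers of a feedforward SNN with any neuron model. The spikes of each determine those of the next, and the last determines the label. Every receptive field in the $l$-th of these layers fits in a square the size of a tile of $\Pi_l$. Call a tile of $\Pi_l$ *active* if it meets the receptive field of a neuron that fires in that layer.

**Theorem 6.** *Let $1/\lambda\le\nu\le1$. Suppose that at $\mathbf x$, for every $l\le D$, every tile of $\Pi_{l+1}$ contains at most $\nu\lambda$ active tiles of $\Pi_l$ in expectation. If $p_a=g_T(\mathbf x)_a>1/2$, then*

$$\forall\boldsymbol\delta:\ \|\boldsymbol\delta\|_\infty<\frac{\alpha(p_a-1/2)}{2\sqrt{Td}}\Big(52\sqrt\nu\,\ln\frac e\nu\Big)^{-D}\qquad\arg\max_y g_T(\mathbf x+\boldsymbol\delta)_y=a .$$

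The proof is in the appendix. For sufficiently small $\nu$, the improvement over $1/\sqrt{Td}$ is exponential in $D$. Since $D=\log_\lambda(d/q)$, a small constant activity level in each layer improves the exponent of $d$.

## 5 OPTIMALITY OF THE CERTIFICATES

### 5.1 NETWORKS THAT MATCH THE RADIUS

**Theorem 7.** *There are absolute constants $B_0,C$ with the following property. Let $B\ge B_0$, $d=sq$ and $\mathbf x=\frac12\mathbf 1$. In each case below, some network with a 1-local LIF cut of $s$ neurons has $p\ge15/16$ at $\mathbf x$, but a different smoothed prediction at $\mathbf x+r\mathbf 1$, where $0<r\le1/4$.*

*(i) If $\beta\in(0,1]$ and $s\ge32B$, then, with $\bar\tau=\min\{T,1/(1-\beta)\}$,*

$$r\le\frac{C}{\sqrt{Bq\bar\tau\,\min\{q\bar\tau,\ln(s/B)\}}}.$$

*(ii) If $\beta\le1/2$ and $4\le sT/B\le4^T$, then*

$$r\le\frac{C}{\sqrt B\,\ln(sT/B)}.$$

The proof is in the appendix. Take $\alpha=1/4$ and bounded $k$. In the range of (i), the best $l_\infty$ radius certifiable from $p\ge15/16$ is therefore

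$$\tilde\Theta\big(1/\sqrt{Bq\bar\tau}\big).$$

Without leak, (i) matches Theorem 1 up to a constant when $qT\ge\ln(s/B)$. For $\beta\le1/2$ and fixed $q$, (ii) matches Theorem 5 up to a constant. In that case, at a fixed width and spike budget, the optimal radius shrinks with latency exactly as $\Theta(1/\log T)$. These regimes include the two leak values, $\beta=1$ and $\beta=1/2$, used by Mukhoty et al. (2024).

### 5.2 CERTIFIED ACCURACY ON ARBITRARY DATA

**Theorem 8.** *Let $\mathcal X\subset\Omega$ be a labelled set in which images with different labels are at $l_\infty$ distance at least $\gamma\in(0,1]$. Suppose that $n\ge2$ balls of $l_\infty$ radius $\gamma/10$ cover $\mathcal X$, and put $B=\lfloor\log_2n\rfloor+1$. There is a rate-encoded classifier with a 1-local LIF cut of $2d$ neurons whose correct label has $p\ge15/16$ at every image of $\mathcal X$. At each of these images, Theorem 5 certifies an $l_\infty$ radius of at least*

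$$\frac{c\,\alpha^{3/2}\,\gamma}{\sqrt{B}\;\ln^{3/2}(dB/\gamma)},$$

*where $c>0$ is an absolute constant.*

No classifier can have radius greater than $\gamma/2$ at both of two differently labelled images at distance $\gamma$. So the certificate is optimal up to factors polylogarithmic in $n$, $d$ and $1/\gamma$. By comparison, separating two images that differ by $\gamma$ in one pixel requires $T=\Omega_\alpha(\gamma^{-2})$. Class probabilities at the same confidence then certify only $O_\alpha(\gamma/\sqrt d)$.

The construction uses the halving idea of Littlestone (1988), in the median form of Roth & Roughgarden (2010). A neuron fires only when a prediction made by the network is wrong.

*Proof.* Take $q=1$, and give each pixel two neurons, with weights $+1$ and $-1$. Set

$$\tau=200\gamma^{-2}\ln(32dB),\qquad T=\lceil\tau\ln(20/\gamma)\rceil+B,$$

and write $\hat x_i[t]=(1-\beta)\sum_{t'\le t}\beta^{t-t'}z_i[t']$. During the last $B$ steps its bias as an estimate of $x_i$ is at most $\gamma/20$, and its squared coefficients sum to at most $1/\tau$. By Hoeffding's inequality, with probability at least $1-2dBe^{-\tau\gamma^2/200}=15/16$, we have $|\hat x_i[t]-x_i|\le\gamma/10$ for all $i$ and all these steps. Assume that this holds.

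The classifier behind the cut maintains a set of candidate centres, initially all $n$. It inhibits the cut until the last $B$ steps. At each of those steps, let $\boldsymbol\mu$ be a coordinatewise median of the candidates. Feedback sets the thresholds so that the neurons test

$$\hat x_i[t]>\mu_i+\gamma/5\qquad\text{and}\qquad\hat x_i[t]<\mu_i-\gamma/5 .$$

The first spike inhibits the remaining neurons for that step. The classifier then keeps only the centres whose $i$-th coordinate lies strictly on the indicated side of $\mu_i$.

Each spike removes at least half of the candidates, and a centre within $\gamma/10$ of $\mathbf x$ is never removed. Hence there are fewer than $B$ spikes, and some step is silent. At the first silent step, $\|\mathbf x-\boldsymbol\mu\|_\infty\le3\gamma/10$. Output the label of any image of $\mathcal X$ within $3\gamma/10$ of $\boldsymbol\mu$. That image is at distance less than $\gamma$ from $\mathbf x$, so the label is correct. On runs where these instructions cannot be followed, output a fixed label.

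Finally, $L=O(\ln(dB/\gamma))$, and Theorem 5 gives the radius. $\square$

## 6 DISCUSSIONS

At a fixed spike budget, a longer presentation costs a leaky network only a logarithmic factor in certified radius. The number of spikes, their receptive fields and the membrane time constant govern the rest.

Lemma 2 does not use the Bernoulli law. Its argument applies equally to Gaussian smoothing of a convolutional ReLU network, with "is this unit nonzero?" as the question. Theorem 1 then holds with the noise level $\sigma$ in place of $\alpha/\sqrt T$.

This work is theoretical, and the constants are not optimized. Corollary 1 improves on $1/\sqrt{Td}$ only when $Bq\tau L^2$ is small compared with $Td$. We do not claim that existing CIFAR networks are this sparse, or that the classifier of Theorem 8 can be found by training. It remains open whether $k$ can be replaced by $\sqrt k$, up to logarithms, for LIF layers with unstructured wiring, and what the optimal dependence on $p$ is as $p\to1$.

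## A APPENDIX

### Proof of Lemma 2

We replace $\sum_b\phi_b$ by a variable that has the same correlation with the record but a smaller variance. The variance calculation is a discrete counterpart of the Skorohod isometry (Nualart, 2006).

Let $Z'$ be an independent copy of $Z$. Write $Z^b$ for $Z$ with block $b$ replaced by $Z_b'$, and $Z^{bc}$ when two blocks are replaced. Set

$$\Delta_b=\phi_b(Z_b)-\phi_b(Z'_b),\qquad J_b=\mathbb 1\{S(Z)\ne S(Z^b)\},\qquad U_b=\mathbb E[\Delta_bJ_b\mid Z].$$

Swapping $Z_b$ and $Z_b'$ negates $\Delta_b$ and preserves both $J_b$ and $f(Z)(1-J_b)$. Therefore $\mathbb EU_b=0$ and

$$\mathbb E[f\phi_b]=\mathbb E[f\Delta_b]=\mathbb E[fU_b].$$

By Cauchy–Schwarz, the left side of the lemma is at most $\operatorname{Var}(f)\,\mathbb E(\sum_bU_b)^2$.

*Diagonal terms.* Suppose that $J_b=1$, and consider the first question at which the two records differ. Its support contains $b$, and at least one run answers "yes". Thus $b\in R(Z)\cup R(Z^b)$. By Jensen's inequality and the swap symmetry,

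$$\mathbb EU_b^2\le2\,\mathbb E[\Delta_b^2\,\mathbb 1\{b\in R\}].$$

*Off-diagonal terms.* For $b\ne c$, let $J_b'=\mathbb 1\{S(Z^c)\ne S(Z^{bc})\}$ and $J_c'=\mathbb 1\{S(Z^b)\ne S(Z^{bc})\}$. Using the independence of $Z_b'$ and $Z_c'$, and then averaging over the two swaps, we obtain

$$\mathbb E[U_bU_c]=\mathbb E[\Delta_b\Delta_cJ_bJ_c]=\tfrac14\mathbb E\big[\Delta_b\Delta_c(J_b-J_b')(J_c-J_c')\big].$$

Regard $Z,Z^b,Z^c,Z^{bc}$ as the corners of a square. If the last integrand is nonzero, exactly one edge in each direction joins equal records. Hence three corners share a record, and the fourth has a different one.

Consider the first question at which the fourth record departs from the others. Its outcome differs from the outcomes at both neighbouring corners, so its support contains both $b$ and $c$. At least one corner answers "yes".

Let $Y_{bc}$ indicate that $b$ and $c$ are announced by the same question. We have shown that $|(J_b-J_b')(J_c-J_c')|$ is at most the sum of $Y_{bc}$ over the four corners. By symmetry,

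$$|\mathbb E[U_bU_c]|\le\mathbb E\big[|\Delta_b\Delta_c|\,Y_{bc}(Z)\big].$$

A block is announced at most once, so $\sum_{c\ne b}Y_{bc}\le(w-1)\mathbb 1\{b\in R\}$. Using $2|\Delta_b\Delta_c|\le\Delta_b^2+\Delta_c^2$, we conclude that

$$\mathbb E\Big(\sum_bU_b\Big)^2\le(w+1)\,\mathbb E\sum_{b\in R}\Delta_b^2 .$$

Finally, $\mathbb E[\Delta_b^2\mid Z]=\phi_b^2+\mathbb E\phi_b^2$. $\square$

### Proof of Lemma 3

Let $G(\mathbf x)=\mathbb P_{\mathbf x}(F)$. We may assume $0<G<1$ on $\Omega$, since otherwise $G$ is constant. Its derivative in a direction $\boldsymbol\delta\neq0$ is

$$\partial_{\boldsymbol\delta}G=\mathbb E\Big[\mathbb 1_F\sum_b\phi_b\Big],\qquad\phi_b=\sum_{(i,t)\in b}\frac{\delta_i(z_i[t]-x_i)}{x_i(1-x_i)}. \tag{3}$$

Each summand ranges over an interval of length at most $2|\delta_i|/\alpha$. Hoeffding's lemma gives

$$\mathbb Ee^{u\phi_b}\le e^{u^2v/2}\quad\text{for all real }u,\qquad v=A\|\boldsymbol\delta\|_\Pi^2/\alpha^2. \tag{4}$$

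Hence $\mathbb E\phi_b^2\le v$. Averaging (4) over $u\sim N(0,1/(2v))$ gives $\mathbb Ee^{\phi_b^2/(4v)}\le\sqrt2$. The inequality $y\le\eta+e^{y-\eta}$, applied to $y=\phi_b^2/(4v)$, now yields

$$\mathbb E\sum_{b\in R}(\phi_b^2+\mathbb E\phi_b^2)\le v\big((4\eta+1)K+6ne^{-\eta}\big).$$

Apply Lemma 2 with $\operatorname{Var}(\mathbb 1_F)=G(1-G)$, and use

$$\partial_{\boldsymbol\delta}\arcsin(2G-1)=\partial_{\boldsymbol\delta}G\big/\sqrt{G(1-G)}.$$

Integration along segments in $\Omega$ proves the claim. $\square$

### Proof of Lemma 4

Set

$$h=\lceil\tau\ln3\rceil,\qquad n_0=\lceil\ln(kq\tau)\rceil,\qquad n_1=\lceil2L/\alpha\rceil,\qquad A=h(n_0+n_1).$$

Then $\beta^{-h}\ge3$, $h\le2.1\tau$ and $n_0+n_1\le2.5L/\alpha$, so $A\le6\tau L/\alpha$. Divide time into consecutive windows of length $A$, the last possibly shorter. A block consists of the spikes on one assigned patch in one window. There are at most $ksT$ blocks.

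*The protocol.* Process the decisions in order, stopping at the $B$-th spike. For neuron $j$ at time $t$, consider the unannounced blocks on its patches whose windows begin no later than $t$. On each patch, put the two latest such blocks in the *head* and all earlier ones in the *tail*. If a patch has fewer than two, they all go in the head. Ask:

> Given the announced values and the head, does some value of the tail satisfy (1)?

The support of this question is the head, which has at most $2k$ blocks. There are three cases.

- If the answer is "no", the neuron is silent.
- If the answer is "yes" and the values now announced force (1), the neuron fires.
- Otherwise there is a *tie*. Form a new head and tail for the same decision, and ask again.

Each tie announces at least one new block, so the protocol terminates. Its record determines the event in (2). If $N$ is the total number of ties, then $|R|\le2k(B+N)$. It remains to prove $\mathbb EN\le B$.

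*One tie.* Fix an inequality (1), a set of announced blocks, and their values. We claim that a head drawn from the product law produces a tie with probability at most $e^{-2L}$. The argument uses geometrically separated coefficients, as in Diakonikolas et al. (2010).

Let $\rho$ be the largest absolute coefficient in the tail, attained at pixel $i$. If the tail is empty or $\rho=0$, there is no tie. Otherwise the absolute tail coefficients of each pixel sum to at most $\tau\rho$. A tie therefore requires the head sum to lie in a fixed interval of length at most $kq\tau\rho$.

The earlier head window on the patch of $i$ is complete and later than that patch's tail. The coefficient of pixel $i$ at position $u$ of this window has magnitude at least $\rho\beta^{-u}$. Select the positions $u=h(n_0+l)$ for $l=1,\dots,n_1$. Their coefficient magnitudes satisfy

$$c_1\ge3^{n_0+1}\rho>kq\tau\rho,\qquad c_{l+1}\ge3c_l .$$

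Sums over distinct subsets of these coefficients differ by at least $c_1$. Given the other head bits, at most one assignment of the selected bits produces a tie. Its probability is at most $(1-\alpha)^{n_1}\le e^{-2L}$, which proves the claim.

*All ties.* Earlier "no" answers bias the unannounced blocks, so we cannot apply this estimate conditionally on the run. We instead sum over all possible schedules.

Fix the set $\mathcal I$ of decisions that fire, with $|\mathcal I|\le B$. Fix also a vector $\mathbf n\in\mathbb Z_{\ge0}^{sT}$ giving the number of ties at each decision. The pair $(\mathcal I,\mathbf n)$ determines every inequality (1), every head, and which blocks have been announced before each question.

A run with this pair satisfies $|\mathbf n|=\sum_e n_e$ prescribed tie events. Each event involves a head disjoint from the previously announced blocks, while all earlier tie events depend only on those blocks. Expose the announced blocks in the prescribed order, ignoring the "no" answers. The estimate for one tie shows that the run has this pair with probability at most $e^{-2L|\mathbf n|}$.

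There are at most $(esT/B)^B\le e^{B(L-1)}$ choices of $\mathcal I$. Since $e^{-L}\le e^{-2}B/(sT)$,

$$\mathbb Ee^{LN}\le e^{B(L-1)}\sum_{\mathbf n}e^{-L|\mathbf n|}=e^{B(L-1)}(1-e^{-L})^{-sT}\le e^{BL}.$$

Jensen's inequality gives $\mathbb EN\le B$. $\square$

### Proof of Theorem 6

Fix $\boldsymbol\delta\ne0$ within the stated radius, and put

$$K=\nu\lambda\ge1,\qquad\Lambda=\ln(e/\nu),\qquad M_1=\frac{2\sqrt{qT}\,\|\boldsymbol\delta\|_\infty}{\alpha},\qquad M_{l+1}=52\sqrt K\,\Lambda M_l .$$

The hypothesis on $\boldsymbol\delta$ says that $M_{D+1}<p_a-1/2$. Regard the label as layer $D+1$.

For a tile $b$, let $Z_b$ be its input spikes, $\phi_b$ its score as in (3), and $\pi_b$ its probability of being active. Let $\mathcal N(b)$ be its $3\times3$ neighbourhood in its own grid. Whether $b$ is active depends only on the input in $\mathcal N(b)$.

First fix a point of the segment from $\mathbf x$ to $\mathbf x+\boldsymbol\delta$ at which

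$$\sum_{b\in\Pi_l,\ b\subset c}\pi_b\le2K\qquad\text{for all }l\le D\text{ and }c\in\Pi_{l+1}. \tag{5}$$

At this point we construct, for every $b\in\Pi_l$, a variable $\psi_b$ with three properties:

(a) it depends only on the input in $\mathcal N(b)$, and has mean zero conditionally on the input outside $b$;

(b) $\mathbb E[f\psi_b]=\mathbb E[f\phi_b]$ for every function $f$ of layer $l$;

(c) $\mathbb Ee^{|\psi_b|/M_l}\le2$.

For $l=1$, take $\psi_b=\phi_b$. By (4), $\mathbb Ee^{2|\phi_b|/M_1}\le2e^{1/2}<4$, which gives (c).

*Inductive step.* Let $\Delta_b=\psi_b(Z)-\psi_b(Z^b)$, and let $J_b$ indicate that $b$ is active under $Z$ or under $Z^b$. Define

$$U_b=\mathbb E[\Delta_bJ_b\mid Z],\qquad\psi_c=\sum_{b\subset c}U_b\quad(c\in\Pi_{l+1}).$$

Each $U_b$ depends only on the input in $\mathcal N(b)$. By the swap symmetry, it has mean zero conditionally on the input outside $b$. This gives (a).

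If $J_b=0$, layer $l$ has the same spikes under $Z$ and $Z^b$. As in Lemma 2, it follows that $\mathbb E[fU_b]=\mathbb E[f\psi_b]$ for every function $f$ of layer $l$. Summing over $b\subset c$ gives (b).

For (c), let $u_0=1/(2M_l\Lambda)$ and $H=e^{|\Delta_b|/(2M_l)}$. Cauchy–Schwarz gives $\mathbb EH\le2$. Since $\Lambda\ge1$, we also have

$$e^{u_0|\Delta_b|}=H^{1/\Lambda}\le e(1+He^{-\Lambda}).$$

The variable $\Delta_bJ_b$ is symmetric, and $\mathbb EJ_b\le2\pi_b$. Thus, for $|u|\le u_0$,

$$\mathbb Ee^{uU_b}\le\mathbb E\cosh(u\Delta_bJ_b)\le1+\frac{u^2}{u_0^2}\mathbb E[J_bH^{1/\Lambda}]\le\exp\Big(\frac{u^2}{u_0^2}\,2e(\pi_b+e^{-\Lambda})\Big).$$

By (5), $\sum_{b\subset c}2e(\pi_b+e^{-\Lambda})\le(4e+2)K\le13K$.

Colour the tiles by their two coordinates modulo 3. Variables $U_b$ of the same colour are independent. Hölder's inequality over the nine colours gives

$$\mathbb Ee^{u\psi_c}\le\exp(117Ku^2/u_0^2)\qquad\text{for }|u|\le u_0/9 .$$

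At $u=\pm u_0/(13\sqrt K)=\pm2/M_{l+1}$, the right side is $e^{117/169}<2$. Hence $\mathbb Ee^{2|\psi_c|/M_{l+1}}\le4$, and (c) follows.

*Propagation along the segment.* Wherever (5) holds, properties (b) and (c), together with $y\le\Lambda+e^{y-\Lambda}$, give

$$|\partial_{\boldsymbol\delta}\pi_b|=\Big|\sum_{b'\in\mathcal N(b)}\mathbb E[\mathbb 1\{b\text{ active}\}\psi_{b'}]\Big|\le9M_l(\Lambda\pi_b+2e^{-\Lambda}).$$

Each sum in (5) therefore has derivative at most $27M_l\Lambda K<K/2$ in absolute value, because $52\Lambda M_l\le M_{D+1}<1/2$. These sums start at values at most $K$. By continuity none reaches $2K$, so (5) holds on the whole segment.

Finally, apply (b) and (c) to the single tile $c$ of $\Pi_{D+1}$. We obtain $|\partial_{\boldsymbol\delta}g_T(\cdot)_a|\le\mathbb E|\psi_c|\le M_{D+1}<p_a-1/2$ along the segment. Hence $g_T(\mathbf x+\boldsymbol\delta)_a>1/2$. $\square$

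### Proof of Theorem 7

Each neuron reads its own patch. We use thresholds that permit firing only at prescribed times, giving independent, identical tests. Let $\pi(x)$ be the firing probability of one test when all pixels equal $x$. In both cases we will arrange that:

- at least $B/\pi(1/2)$ tests are available;
- $(\ln\pi)'\ge\Gamma$ on $[1/2,1/2+r]$, where $r=20/(\Gamma\sqrt B)\le1/4$.

Given this, enable $\lfloor(B-4\sqrt B)/\pi(1/2)\rfloor$ tests. Output $a$ if fewer than $B$ of them fire, and a second label otherwise. The number of spikes is binomial. At $x=1/2$ its mean lies in $[B-5\sqrt B,\,B-4\sqrt B]$, so Chebyshev's inequality gives $p\ge15/16$. At $x=1/2+r$, for $B\ge100$, its mean is at least

$$(B-5\sqrt B)(1+20/\sqrt B)\ge B+4\sqrt B .$$

Chebyshev's inequality now gives probability below $1/2$ for $a$.

*Case (i).* Each neuron has unit weights and is tested once, at time $T$. Let $X$ be the left side of (1), with $t_0=1$. Its coefficients lie in $[0,1]$ and sum to at most $q\bar\tau$. The most recent $Q=q\lceil\bar\tau/2\rceil$ coefficients are at least $1/2$. Put

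$$n=\min\{Q,\lfloor\log_{32}(s/B)\rfloor\},\qquad\kappa=\sqrt{nq\bar\tau}/16,\qquad\theta=\mathbb E_{1/2}X+\kappa .$$

Choose $n$ disjoint groups of $\lfloor Q/n\rfloor$ of these recent bits. At $x=1/2$, the centred weighted sum of a group is symmetric. It has variance $\sigma^2\ge Q/(32n)$ and fourth moment at most $3\sigma^4$. By the Paley–Zygmund inequality it exceeds $\sigma/2$ with probability at least $3/32$. The centred sum of all remaining bits is nonnegative with probability at least $1/2$. Therefore

$$\pi(1/2)\ge\tfrac12(3/32)^n\ge32^{-n}\ge B/s .$$

Firing is an increasing event, so conditioning on it cannot lower the mean of any bit. Consequently, for $x\in[1/2,1/2+r]$,

$$(\ln\pi)'(x)=\frac{\sum_{i,t}\mathbb E_x[z_i[t]-x\mid X>\theta]}{x(1-x)}\ge4(\theta-\mathbb E_xX)\ge4(\kappa-rq\bar\tau).$$

Take $\Gamma=2\kappa$. For $B$ above an absolute constant we have $rq\bar\tau\le\kappa/2$ and $r\le1/4$. Both requirements hold, and $r=160/\sqrt{Bnq\bar\tau}$.

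*Case (ii).* We use tests of the tribes type (Ben-Or & Linial, 1985). Let $n=\lfloor\log_4(sT/B)\rfloor$, so that $1\le n\le T$. Each neuron reads one pixel. At times $t=n,2n,\dots$, it tests

$$\sum_{u=0}^{t-1}\beta^u\,(1-z[t-u])<\beta^{n-1},$$

which has the form (1). Since $\beta\le1/2$, this holds exactly when the last $n$ input bits are all one. The tests are therefore independent, with $\pi(x)=x^n$. Their number is

$$s\lfloor T/n\rfloor\ge\frac{B4^n}{2n}\ge B2^n .$$

We may take $\Gamma=n$, which gives $r=20/(n\sqrt B)$. This is at most $1/4$ for $B\ge6400$. $\square$
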